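\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage{tikz}
\usetikzlibrary{arrows}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\pOne}{\ensuremath{\mathcal{P}_1}}
\newcommand{\pTwo}{\ensuremath{\mathcal{P}_2}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\mem}{\mathsf{mem}}
\newcommand{\leb}{\mathsf{leb}}
\newcommand{\eps}{\varepsilon}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}
\renewcommand{\arraystretch}{1.4}

\title{Guarantees Have a Long Memory:\\
Nearly Tight Bounds for Beyond Worst-Case Mean-Payoff Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A beyond worst-case strategy keeps the mean-payoff positive against every adversary and also
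achieves a prescribed expectation against a stochastic model of the adversary. Bruy\`ere, Filiot,
Randour and Raskin, who introduced these strategies, stated that pseudo-polynomial memory suffices
whenever finite memory does. We disprove this statement and determine the true requirement up to
small factors. Consider games with $n$ states, integer weights bounded by $W$, and a memoryless
model whose positive probabilities are at least a fixed $p\le 1/2$. To come within $\eps$ of the
best finite-memory expectation, $n^{O(1)}(p^{-n}+W^{2}p^{-n/2})\log(W/\eps)$ memory states
suffice. For each fixed $\delta>0$, some games require
$\Omega\big((p^{-n}+W^{2-\delta}p^{-n/2})\log(W/\eps)\big)$ states, even with randomization. We
also revisit the three-state game that gave the earlier lower bound $\Omega(W)$. Its requirement is
$\Theta(W^2\log(1/\eps))$ when $W$ is large and $\eps\le W^{-2}$.
\end{abstract}

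\section{Introduction}

\para{Beyond worst-case synthesis.} A controller may have to survive a hostile environment and
still perform well in a typical one. Bruy\`ere et al.~\cite{BFRR} formalized this as the
\emph{beyond worst-case} (BWC) problem. The input is a weighted game, a stochastic model of the
adversary, and two thresholds. One looks for a finite-memory strategy whose mean-payoff exceeds the
first threshold on every outcome, and exceeds the second in expectation against the model. The
decision problem is in $\mathrm{NP}\cap\mathrm{coNP}$~\cite{BFRR,CR15}.

\para{How large is the controller?} Each requirement on its own can be met without memory, but
their conjunction cannot. According to~\cite[Thm.~4]{BFRR}, the number of memory states can be
taken polynomial in the sizes of the game and the model, and in the values of the weights and
thresholds. The accompanying lower bound is linear in the largest weight $W$. We show that this
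upper bound does not hold, and that the lower bound is far from tight. Table~\ref{tab} gives the
bounds that replace them. There, $\eps$ is the distance between the expectation threshold and the
supremum of the achievable ones.

\begin{table}[htb]
\centering\small
\begin{tabular}{|c||c|c|}
\hline
games & lower bound & upper bound\\
\hline\hline
all & ~$\Omega\big((p^{-n}+W^{2-\delta}p^{-n/2})\log\frac W\eps\big)$~
    & ~$n^{O(1)}(p^{-n}+W^{2}p^{-n/2})\log\frac W\eps$~\\
\hline
~one winning end-component, full support~ & $n^{-O(1)}\,W^2D\log\frac1\eps$
    & $n^{O(1)}\,W^2D\log\frac{WD}\eps$\\
\hline
$G(X)$, $X$ large, $\eps\le X^{-2}$ & $\Omega\big(W^2\log\frac1\eps\big)$
    & $O\big(W^2\log\frac1\eps\big)$\\
\hline
\end{tabular}
\vspace{2mm}
\caption{Memory states needed for worst-case threshold $0$ and a memoryless model with positive
probabilities at least $p$. The constants $p$ and $\delta$ are fixed, and $D$ is the return time of
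Def.~\ref{def:return}. Each lower bound is witnessed by a family of games.}
\label{tab}
\end{table}

\para{Example.} The game $G(X)$ of Fig.~\ref{fig:GX} is the one used for the linear lower bound
in~\cite[Fig.~5]{BFRR}. In $s_1$, the controller may \emph{rest} and earn $2$, or \emph{gamble} and
earn $-X$ or $X+5$ with equal probability. Gambling is better on average, but a long run of losses
must be repaid by resting. A natural strategy keeps its balance in a bounded counter and rests when
the counter is empty. The balance moves by about $X$ per gamble and has constant drift, so the
counter should have a range of order $X^2\log(1/\eps)$. One could hope to store the balance more
coarsely, say in multiples of about $X$, but such rounding discards the drift. We prove that for
$\eps\le X^{-2}$, no machine saves more than a constant factor.

\begin{figure}[htb]
\centering
\begin{tikzpicture}[->,>=latex,font=\small]
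\node[draw,circle,minimum size=8mm] (a) at (0,0) {$s_1$};
\node[draw,circle,minimum size=8mm] (b) at (3,0) {$s_2$};
\node[draw,rectangle,minimum size=8mm] (c) at (-3.6,0) {$s_3$};
\draw (0,0.9) -- (a);
\draw (a) to[bend right=30] node[below] {$1$} (b);
\draw (b) to[bend right=30] node[above] {$1$} (a);
\draw (a) -- node[above] {$0$} (c);
\draw (c) to[bend left=40] node[above] {$-X$ (prob.\ $\frac12$)} (a);
\draw (c) to[bend right=40] node[below] {$X+5$ (prob.\ $\frac12$)} (a);
\end{tikzpicture}
\caption{The game $G(X)$. The controller owns the circles and the adversary owns the square.}
\label{fig:GX}
\end{figure}

\para{Contributions.} First, we determine the memory requirement in the worst case over all games,
for fixed $p$, up to a factor $n^{O(1)}W^{\delta}$ (Thm.~\ref{thm:main}). It is exponential in the
number of states even with fair coins, constant weights and constant thresholds
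(Thm.~\ref{thm:reach}). The dependence on $1/\eps$, however, is only logarithmic.

Second, we show that the costs of large weights, slow mixing and high precision \emph{multiply},
already in a game that consists of one winning end-component (Thm.~\ref{thm:product}). This is the
main technical result. It requires counting the values of the balance that a strategy tells apart,
and not only bounding their range.

Third, we obtain the exact order $X^2\log(1/\eps)$ for $G(X)$, when $X$ is large and
$\eps\le X^{-2}$ (Thm.~\ref{thm:three}). So the exponent $2$ is attained on a fixed graph.

\para{Related work.} We use the notion of winning end-component from~\cite{BFRR}, and the idea of
alternating between an expectation-optimal and a worst-case strategy inside one. Clemente and
Raskin~\cite{CR15} treat several dimensions and infinite memory. Like them, we first reach a winning
end-component and then commit to it. We know of no earlier lower bound for the one-dimensional BWC
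mean-payoff problem beyond the linear one.

Br\'azdil et al.~\cite{BKN16} optimize the expected mean-payoff under an energy constraint. For the
almost-sure conjunction of an energy objective and a mean-payoff objective on a \emph{second}
weight function, Dantam and Mayr~\cite{DM24} show that exponential memory is necessary and
sufficient. Their strategies use a capped energy counter and refill it when it runs low. Our upper
bound has the same design, and what we add is a sharp estimate of the cap. Gaba and Guha~\cite{GG26}
study BWC problems for window mean-payoff, where memory is needed to count attempts at an unlikely
event. The short proof of Thm.~\ref{thm:reach} is an argument of that kind.

The potentials in our lower bounds are akin to the progress measures of energy
games~\cite{BCDGR11}. We also borrow several classical probabilistic devices: Cram\'er's ruin
estimate and Lindeberg's replacement method~\cite{Feller}, Kac's moment formula~\cite{FP99}, and
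discrete forms of Tanaka's formula and of scale functions~\cite{RY}.

\para{Structure of the paper.} Sect.~\ref{sec:prelim} fixes notation and Sect.~\ref{sec:problem}
states the main theorem. The upper bound is proved in Sect.~\ref{sec:upper} and the general lower
bounds in Sect.~\ref{sec:lower}. Sect.~\ref{sec:three} deals with $G(X)$.

\section{Preliminaries}
\label{sec:prelim}

\para{Games.} A \emph{game} is a finite directed graph without dead ends, with an initial state,
whose $n$ states are divided between the players $\pOne$ and $\pTwo$. Each edge $e$ has an integer
weight with $|w(e)|\le W$, where $W\ge1$. The \emph{mean-payoff} of a play is the limit inferior of
the average weights of its prefixes. As in~\cite{BFRR}, a picture with parallel edges stands for the
game in which every edge is split into two consecutive edges of the same weight. This does not
change mean-payoffs.

\para{Stochastic models.} Each game comes with a memoryless \emph{model}, which gives a rational
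distribution on the outgoing edges of each state of $\pTwo$. This turns the game into a Markov
decision process (MDP). An edge is \emph{supported} if it leaves a state of $\pOne$ or has positive
probability. The model has \emph{full support} if all edges are supported. Throughout,
$p\in(0,1/2]$ is a rational lower bound on the positive probabilities.

\para{Strategies.} The \emph{size} of a finite-memory strategy is its number of memory states. Our
upper bounds use pure Moore machines that read states. Our lower bounds allow the machine to read
edges and to randomize both its moves and its updates. The results therefore hold for the machines
of~\cite{BFRR}, which lie in between. A strategy and the model induce a finite Markov chain. Its
\emph{nodes} are the reachable pairs of a state and a memory state. In a bottom strongly connected
component (BSCC) of this chain, almost all plays have the same mean-payoff.

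\para{End-components.} An \emph{end-component} (EC) is a set $U$ of states that is strongly
connected by supported edges, contains a cycle of such edges, and cannot be left by a supported edge
of $\pTwo$. The maximal expected mean-payoff $g(U)$ achievable inside $U$ is the same from all its
states, and one pure memoryless strategy achieves it from all of them~\cite{Puterman}.

The EC is \emph{winning} if, from each of its states, $\pOne$ can stay in $U$ and ensure a positive
mean-payoff as long as $\pTwo$ uses supported edges. By memoryless determinacy~\cite{EM79}, $\pOne$
then has a pure memoryless strategy in $U$ under which all supported cycles have positive weight. In
particular $g(U)\ge1/n$.

\para{Notation.} We write $\log$ for the binary logarithm, $x_+$ for $\max(x,0)$, $x\wedge y$ for
$\min(x,y)$, and $\leb$ for Lebesgue measure.

\section{Memory for Beyond Worst-Case Synthesis}
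\label{sec:problem}

We take the worst-case threshold to be $0$. The general problem reduces to our setting by an affine
change of the weights and a product with the machine of the model~\cite[Sect.~4.3]{BFRR}. The
parameters $n$, $W$ and $\eps$ then refer to the resulting game.

\begin{definition}
A strategy of $\pOne$ is \emph{safe} if all its outcomes, against every strategy of $\pTwo$, have
positive mean-payoff. For a game $G$ with a safe strategy, let $\nu_\top$ be the supremum of the
expected mean-payoffs of safe finite-memory strategies. We write $\mem(G,\eps)$ for the least size
of a safe strategy whose expectation is greater than $\nu_\top-\eps$.
\end{definition}

The BWC problem with thresholds $(0,\nu)$ has a solution exactly when $\nu<\nu_\top$. Its smallest
solution then has size $\mem(G,\nu_\top-\nu)$.

\begin{theorem}
\label{thm:main}
Let $\mathsf M_p(n,W,\eps)$ be the supremum of $\mem(G,\eps)$ over the games that have a safe
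strategy, at most $n$ states, weights bounded by $W$, and positive probabilities at least $p$. Let
$W\ge3$ and $0<\eps\le1/2$.
\begin{enumerate}
\item We have $\mathsf M_p(n,W,\eps)=O\big(n^7\,(p^{-n}+W^2p^{-n/2})\log\frac{W}{p\eps}\big)$.
\item For all $p$ and $\delta>0$, there are $c>0$ and $n_0$, depending only on $p$ and $\delta$,
such that for $n\ge n_0$,
\[\mathsf M_p(n,W,\eps)\ge c\,\big(p^{-n}+W^{2-\delta}p^{-n/2}\big)\log\frac W\eps.\]
\end{enumerate}
\end{theorem}

The first term is the cost of reaching a good winning EC. The second is the cost of playing safely
inside it.

\section{Upper Bound}
\label{sec:upper}

\subsection{\textbf{Inside a winning end-component: capped counter strategy}}

The memory needed inside an EC is governed by the following parameter.

\begin{definition}
\label{def:return}
Let $U$ be an EC. Choose a pure memoryless strategy $\lambda^{e}$ that is optimal for the
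expectation in $U$, a recurrent class $\mathcal R$ of the induced chain, and a state
$r\in\mathcal R$. Let $T_r\ge1$ be the first positive time at which the chain is in $r$. The
\emph{return time} of $U$ is the minimum of $\max_{s\in\mathcal R}\E_s[T_r]$ over these choices.
\end{definition}

\begin{theorem}
\label{thm:inside}
Let $U$ be a winning EC with return time $D$, and let $0<\eps\le1/2$. There is a pure strategy of
size $O\big(n^4W^2D\log\frac{WD}{p\eps}\big)$ with the following properties from every state of $U$.
Its outcomes that use only supported edges stay in $U$ and have positive mean-payoff, and its
expectation is greater than $g(U)-\eps$.
\end{theorem}

\para{Defining the strategy.} Fix $\lambda^e$, $\mathcal R$ and $r$ that attain $D$, and write
$g=g(U)$. Let $\lambda^{wc}$ be a pure memoryless strategy in $U$ under which all supported cycles
are positive. To obtain a strictly positive mean-payoff, we count with the modified weights
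$\hat w=2nw-1$. They are bounded by $\hat W=3nW$.

\begin{definition}
For an integer $C\ge1$, the \emph{capped counter strategy} repeats the following period.
\begin{itemize}
\item[(a)] Follow $\lambda^{wc}$ during $C+4n\hat W$ steps.
\item[(b)] For at most $n$ steps, choose edges on shortest supported paths to $r$ in $U$. Start (c)
as soon as the play is in $r$. If this does not happen, end the period.
\item[(c)] Set $c:=C$ and follow $\lambda^e$. After each edge $e$, set $c:=\min(C,c+\hat w(e))$. End
the period when $c<0$.
\end{itemize}
\end{definition}

\para{Analysis of the strategy.} The point of the next lemma is that $1/\theta$ is only linear
in~$D$.

\begin{lemma}
\label{lem:long}
Let $\theta=1/(2\hat W^2D)$. The expected duration of phase (c) is at least $e^{\theta C/2}/6$.
\end{lemma}

\begin{proof}
Follow $\lambda^e$ forever from $r$ and cut the play at its visits to $r$. The resulting excursions
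are independent and identically distributed. Let $T$ be the length of one of them and $\Xi$ its
$\hat w$-weight. Then $|\Xi|\le\hat WT$ and $\E[\Xi]=(2ng-1)\E[T]\ge\E[T]$.

The number of tuples $0\le t_1\le\dots\le t_j<T$ is $\binom{T+j-1}{j}\ge T^j/j!$. Given the past at
a time $t<T$, the expectation of $T-t$ is at most $D$. Summing over $t_j,\dots,t_2$ in turn gives
$\E[T^j]\le j!\,D^{j-1}\E[T]$. Since $\theta\hat WD\le1/2$, we obtain $\E[e^{\theta\hat WT}]\le2$
and
\[
\E[e^{-\theta\Xi}]\le1-\theta\E[T]+\sum_{j\ge2}(\theta\hat W)^jD^{j-1}\E[T]
\le1-\theta\E[T]+2\theta^2\hat W^2D\,\E[T]=1 .
\]

If phase (c) ends within $N$ steps, some infix of the first $N$ excursions has $\hat w$-weight below
$-C$. An infix that starts in excursion $i$ and ends in excursion $j>i$ has weight at least
$-\hat WT_i+\Xi_{i+1}+\dots+\Xi_{j-1}-\hat WT_j$. For $j=i$ its weight is at least $-\hat WT_i$. By
independence and Markov's inequality, each of these bounds is below $-C$ with probability at most
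$4e^{-\theta C}$. There are at most $N^2$ pairs $(i,j)$. For $N=\lfloor e^{\theta C/2}/3\rfloor$,
the phase therefore lasts at least $N+1$ steps with probability at least $1/2$.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:inside}]
Consider the worst case first. A supported simple cycle consistent with $\lambda^{wc}$ has
$\hat w$-weight at least $n$, hence at least its length. By cycle decomposition, phase (a) has
$\hat w$-weight at least $(C+4n\hat W-n)-n\hat W\ge C+2n\hat W$. Phase (b) has weight at least
$-n\hat W$, and every prefix of phase (c) has weight at least $-C-\hat W$. So complete periods have
non-negative $\hat w$-weight, and the $\hat w$-weights of all prefixes of the play are bounded
below. The mean-payoff for $w$ is thus at least $1/(2n)$.

Now consider the expectation. Phase (b) succeeds with probability at least $p^n$. The expected time
from the start of a period to the next start of phase (c) is thus at most $F=(C+5n\hat W)p^{-n}$. If
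phase (c) is infinite with positive probability, then almost surely some occurrence of it is
infinite, and the mean-payoff is $g$.

Otherwise phase (c) has a finite expected duration $E$, since it runs in a finite chain. Prolong it
fictitiously to the next visit to $r$. By Wald's identity, the expected sum of $w-g$ over the
prolonged phase is $0$. Since $|w-g|\le2W$, the expected sum over the phase itself is at least
$-2WD$. The starts of phase (c) are renewal times, so the expected mean-payoff is at least
\[
g-\frac{2W(D+F)}{E}\ \ge\ g-12\,W(D+F)\,e^{-\theta C/2}.
\]
This exceeds $g-\eps$ for some
$C=O\big(\theta^{-1}\log\frac{Wp^{-n}}{\theta\eps}\big)=O\big(n^3W^2D\log\frac{WD}{p\eps}\big)$. The
machine stores the phase, one counter, and the previous state, from which it recovers the last edge.
Its size is $O(n(C+n\hat W))$.
\end{proof}

\subsection{\textbf{Bounding the return time}}

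Reaching a prescribed state of a chain can take about $p^{-n}$ steps. Reaching its most frequent
state is much faster.

\begin{lemma}
\label{lem:return}
Every EC has return time at most $2np^{-n/2}$.
\end{lemma}

\begin{proof}
Take any $\lambda^e$ and $\mathcal R$. Let $\pi$ be the stationary distribution on $\mathcal R$, and
let $r$ maximize $\pi$. For $s\ne r$, put $\alpha=\Prb_s[T_r<T_s]$ and $\beta=\Prb_r[T_s<T_r]$. Both
$\pi(s)\alpha$ and $\pi(r)\beta$ equal the long-run rate of round trips between $s$ and $r$. Hence
$\alpha\ge\beta$.

Let $Q$ be the set of states of $\mathcal R$ from which $r$ is hit before $s$ with probability at
least $1/2$, counting time $0$. Then $r\in Q$ and $s\notin Q$. If $|\mathcal R\setminus Q|\le n/2$,
a shortest path from $s$ to $Q$ has at most $n/2$ edges and does not return to $s$. So
$\alpha\ge p^{n/2}/2$. Otherwise $|Q|\le n/2$, and a shortest path from $r$ out of $Q$ gives
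$\alpha\ge\beta\ge p^{n/2}/2$.

From any starting state, the expected number of visits to $s$ before time $T_r$ is at most
$1/\alpha$. Summing over $s$ gives $\E[T_r]\le1+2(n-1)p^{-n/2}$.
\end{proof}

\subsection{\textbf{Global strategy}}

\begin{proof}[of Theorem~\ref{thm:main}, item 1]
Safe strategies never leave the set of states from which $\pOne$ can ensure a positive mean-payoff,
and $\pTwo$ cannot leave this set. Restrict the game to it, and fix a pure memoryless strategy
$\lambda^{sec}$ that is safe from all its states.

Consider the following stopping problem in the MDP. In a state $s$ that belongs to a winning EC,
$\pOne$ may stop and receive $g(U_s)$, where $U_s$ maximizes $g$ among the winning ECs containing
$s$. Never stopping yields $0$. This is a weighted reachability problem, so a pure memoryless
strategy $\lambda^\circ$ attains its value $\nu^\circ$~\cite{Puterman}.

We have $\nu_\top\le\nu^\circ$. Indeed, take a safe finite-memory strategy. Each BSCC of its chain
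projects onto an EC $U$. The strategy itself, started in the nodes of the BSCC, shows that $U$ is
winning and that the mean-payoff of the BSCC is at most $g(U)$. So stopping upon entering a BSCC
earns at least the expectation of the strategy.

Now follow $\lambda^\circ$ for at most $N=n\lceil p^{-n}\ln(4W/\eps)\rceil$ steps. If it stops in
$s$, switch to the strategy of Thm.~\ref{thm:inside} for $U_s$ and $\eps/2$. If it has not stopped
in time, or if an unsupported edge is ever taken, switch to $\lambda^{sec}$ for good. This strategy
is safe, because the mean-payoff ignores prefixes.

From any state where $\lambda^\circ$ can still stop, it stops within $n$ steps with probability at
least $p^n$. So it stops at a finite time greater than $N$ with probability at most $\eps/(4W)$. The
expectation of our strategy is therefore at least $\nu^\circ-\eps/4-\eps/2>\nu_\top-\eps$. Its size
is $O(nN)$ plus $n$ times the bound of Thm.~\ref{thm:inside}. Lemma~\ref{lem:return} completes the
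proof.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

\subsection{\textbf{The approach in a nutshell}}

However it is built, a safe machine keeps a lower estimate of its balance.

\begin{lemma}
\label{lem:potential}
In the chain induced by a safe finite-memory strategy, every cycle has positive weight. Each BSCC
carries an integer function $\varphi$ such that $\varphi(v')\le\varphi(v)+w(e)$ for every transition
from $v$ to $v'$ along an edge $e$.
\end{lemma}

\begin{proof}
Reaching a cycle and repeating it forever is an outcome of the strategy, so the cycle must be
positive. Let $\varphi(v)$ be the least weight of a path to $v$ from a fixed node of the BSCC.
\end{proof}

We call the values of $\varphi$ \emph{levels}. A strategy of size $M$ has at most $M$ levels over
each state of the game. Along a play, the level behaves like a balance that is rounded down to an
available value after each edge. The level is bounded, so in the long run the rounding losses equal
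the total weight earned. A good strategy thus needs levels that span a wide range, to absorb
fluctuations. They must also be dense in this range, to keep the rounding losses small.

Sect.~\ref{sec:reach} uses only the positivity of cycles. Sections~\ref{sec:game}
to~\ref{sec:count} combine range and density. All games below have full support.

\subsection{\textbf{Reaching a winning end-component}}
\label{sec:reach}

\begin{theorem}
\label{thm:reach}
For all $p$ and all integers $k\ge1$ and $W\ge3$, there is a game $G$ with $n=k+3$ states and
weights in $\{0,1,W\}$ such that $\mem(G,\eps)>\frac12\,p^{-k}\log\frac{W-1}{\eps}$ for all
$0<\eps\le1$. In particular, for $p=1/2$ and $W=3$, the BWC problem with thresholds $(0,2)$ is
solvable and every solution has size greater than $2^{n-4}$.
\end{theorem}

\begin{proof}
There are two sinks, \textsf{low} and \textsf{high}, with loops of weights $1$ and $W$. All other
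weights are $0$. In the initial state $s$, player $\pOne$ moves to \textsf{low} or to $c_1$. From
the state $c_i$ of $\pTwo$, where $1\le i\le k$, the model moves to $c_{i+1}$ with probability $p$
and back to $s$ otherwise. Here $c_{k+1}=\textsf{high}$.

Making a bounded number of attempts and then moving to \textsf{low} is safe, so $\nu_\top=W$. By
Lemma~\ref{lem:potential}, a safe strategy of size $M$ never visits $s$ twice with the same memory
state. It thus makes at most $M$ attempts, and its expectation is at most $W-(W-1)(1-p^k)^M$. The
bound follows from $1-p^k\ge4^{-p^k}$.
\end{proof}

\begin{remark}
Thm.~\ref{thm:reach} contradicts the upper bound of~\cite[Thm.~4]{BFRR}. The proof given there uses
the fact that, in a Markov chain, the probabilities of late absorption and of large deviations decay
exponentially with time. The rates of decay, however, can be exponentially small in $n$.
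\end{remark}

\subsection{\textbf{Inside a winning end-component: the two-phase game}}
\label{sec:game}

\begin{theorem}
\label{thm:product}
For all $p$ and all integers $k\ge2$, $d\ge1$ and $B\ge2$, there is a game $G$ with full support
that consists of one winning EC and has the following properties. It has $n=2k+4d+2$ states, largest
weight $W=\Theta(d^3B^{d+1})$ and return time $D=O(dp^{-k})$. For all $0<\eps\le1/2$,
\[
\mem(G,\eps)\ \ge\ \frac{d^2B^{2d+1}}{2048}\,p^{-k}\log\frac1\eps
\ =\ \Omega\Big(\frac{W^2}{d^4B}\,p^{-k}\log\frac1\eps\Big).
\]
The implied constants are absolute.
\end{theorem}

For $B=2$ this gives $\Omega(W^2D\,n^{-5}\log(1/\eps))$, so the product $W^2D$ in
Thm.~\ref{thm:inside} is necessary. For $B=2$ and $d=1$ the weights are constant, and the memory is
still exponential in $n$.

\para{The game.} We set
\[
q=p^k,\qquad\gamma=4d+6,\qquad\kappa=64\gamma dB,\qquad A=8\kappa dB^d=512\gamma d^2B^{d+1}.
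\]
For each \emph{phase} $\sigma\in\{-1,+1\}$ there is a state $h^\sigma$ of $\pOne$. There are also
states $a^\sigma_i$, $\bar a^\sigma_i$ ($0\le i<d$) and $c^\sigma_i$ ($1\le i\le k$) of $\pTwo$. We
write $a^\sigma_d=c^\sigma_1$ and $c^\sigma_{k+1}=h^{-\sigma}$. The initial state is $h^{+1}$, and
the edges are as follows.
\begin{itemize}
\item In $h^\sigma$, player $\pOne$ may \emph{rest} on a loop of weight $1$. He may also start a
\emph{tour} by moving to $a^\sigma_0$ with weight $\sigma A+\gamma$.
\item In $a^\sigma_i$, a fair coin leads either to $a^\sigma_{i+1}$ with weight $-\kappa B^i/2$, or
to $\bar a^\sigma_i$ with weight $\kappa B^i/2$. The only edge from $\bar a^\sigma_i$ goes to
$a^\sigma_{i+1}$ and has weight $0$.
\item From $c^\sigma_i$, the model moves to $c^\sigma_{i+1}$ with probability $p$ and to $h^\sigma$
otherwise. Both edges have weight $0$.
\end{itemize}
A tour ends at the next visit to $h^{-1}$ or $h^{+1}$. It flips the phase with probability
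$q\le1/4$. Its weight is $\sigma A+\gamma+N$, where the \emph{noise} $N$ has mean $0$, satisfies
$|N|\le A/2$, and is independent of the flip. Its expected length $\bar t$ is at most
$2d+3=\gamma/2$. The long phases will force a wide range of levels, and the noise will force them to
be dense.

The game is a winning EC, because $\pOne$ can rest forever. Suppose that a BSCC contains tours and
makes $\rho$ rests per tour on average. The two phases are equally frequent among tours, so its
mean-payoff is $(\gamma+\rho)/(\bar t+\rho)$. A BSCC without tours has mean-payoff $1$. Hence never
resting is optimal, with value $g=\gamma/\bar t\ge2$. Taking $r=h^{+1}$ gives
$D\le\bar t(1+1/q)$. By Thm.~\ref{thm:inside}, $\nu_\top=g$.

\para{The level process.} Fix a safe strategy of size $M$ with expectation greater than $g-\eps$,
and a BSCC with mean-payoff greater than $g-\eps>1$. In this BSCC we have
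$\rho(g-1)/(\bar t+\rho)<\eps$, so $\rho\le2\eps\bar t\le\gamma\eps$.

A \emph{round} is a possibly empty sequence of rests followed by a tour. The nodes at which rounds
begin form a Markov chain. We start it in the stationary distribution of one of its recurrent
classes. Let $Y_t$ and $\sigma_t$ be the level and the phase at the beginning of round $t$. Let
$R_t$ be the number of rests and $N_t$ the noise in that round. Then $\E[R_t]=\rho$, and $Y_t$
ranges over a set $L$ with $|L|\le2M$. Put
\[
\xi_t=\sigma_tA+N_t,\qquad\tilde Y_t=Y_t+\xi_t,\qquad\Phi(y)=\eps+\Prb[Y_0\le y].
\]
The increment $\xi_t$ has sign $\sigma_t$, and $A/2\le|\xi_t|\le2A$. Lemma~\ref{lem:potential} gives
\begin{equation}
\label{eq:step}
Y_{t+1}\le\tilde Y_t+\gamma+R_t.
\end{equation}
The interval $I_t$ between $\tilde Y_t$ and $Y_{t+1}$ is the \emph{correction} of round $t$. It is
the only part of the motion that the strategy influences. Finally, let
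\[
T=(dB)^2,\qquad\ell=A/q+2AT+3A,\qquad m=B^d/512,\qquad
M_0=\frac{Am}{512\gamma q}=\frac{d^2B^{2d+1}}{512\,q}.
\]
The function $\Phi$ grows from $\eps$ to $1+\eps$. We will show that it needs at least $M_0$ levels
to double.

\subsection{\textbf{Levels that are close together}}

We first bound the corrections that take place below a given height.

\begin{lemma}
\label{lem:corr}
For every real $y$, we have $\E[\leb(I_0\cap(-\infty,y])]\le2\gamma\,\Phi(y+A/q+2A)$.
\end{lemma}

\begin{proof}
Let $a=A/(2q)$, $V_t=Y_t+a\sigma_t$ and $\tilde V=\tilde Y_0+a\sigma_1$. Given the initial node, the
expectation of $\tilde V$ is $Y_0+\sigma_0A+a(1-2q)\sigma_0=V_0$. Let $f(z)=(y+a-z)_+$ and
$\Gamma=f(\tilde V)-f(V_1)$. Jensen's inequality and stationarity give $\E[\Gamma]\ge0$, so
$\E[|\Gamma|]\le2\E[\Gamma_+]$.

By~\eqref{eq:step}, $\Gamma_+\le\gamma+R_0$. Moreover $\Gamma_+=0$ unless $\tilde V<y+a$, which
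implies $Y_0\le y+A/q+2A$. Since $\rho\le\gamma\eps$, we get
$\E[\Gamma_+]\le\gamma\Phi(y+A/q+2A)$. Finally, $|\Gamma|$ is the length of the part of
$I_0+a\sigma_1$ below $y+a$. This is at least the length of the part of $I_0$ below $y$.
\end{proof}

The level moves by about $A$ per round and rarely changes direction. So it cannot spend much time in
a short set.

\begin{lemma}
\label{lem:short}
Let $K\subseteq L\cap(-\infty,y]$ and $H=K+[-A/2,A/2]$. Then
\[
\Prb[Y_0\in K]\le\frac{8\gamma}{A}\Big(\frac{q\,\leb(H)}{A}+1\Big)\Phi(y+\ell).
\]
\end{lemma}

\begin{proof}
Let $u(z)=\leb(H\cap[z,\infty))$ and $f(z)=\int_z^\infty u$. The function $f$ is convex, with
derivative $-u$. Using convexity twice, and then~\eqref{eq:step}, we get
\[
f(Y_1)\ge f(Y_0)-\xi_0\,u(Y_0)-(\gamma+R_0)\,u(\tilde Y_0).
\]
We have $0\le u\le\leb(H)$, and $u$ vanishes above $y+A$. Taking expectations and using stationarity
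gives
\begin{equation}
\label{eq:first}
-A\,\E[\sigma_0u(Y_0)]\le\E[(\gamma+R_0)\,u(\tilde Y_0)]\le\gamma\,\leb(H)\,\Phi(y+\ell).
\end{equation}

The quantity $\sigma_0(u(Y_0)-u(\tilde Y_0))$ is the length of the part of $H$ between $Y_0$ and
$\tilde Y_0$. Its expectation $x$ is therefore at least $\frac A2\Prb[Y_0\in K]$. By
Lemma~\ref{lem:corr}, $\E[|u(Y_1)-u(\tilde Y_0)|]\le2\gamma\Phi(y+\ell)$. The flip of round $0$ is
independent of $(\sigma_0,\tilde Y_0)$, so
\begin{align*}
\E[\sigma_0u(Y_0)]=\E[\sigma_1u(Y_1)]&\le\E[\sigma_1u(\tilde Y_0)]+2\gamma\Phi(y+\ell)\\
&=(1-2q)\big(\E[\sigma_0u(Y_0)]-x\big)+2\gamma\Phi(y+\ell).
\end{align*}
Together with~\eqref{eq:first}, this yields $(1-2q)x\le2\gamma(q\,\leb(H)/A+1)\Phi(y+\ell)$. The
claim follows from $q\le1/4$.
\end{proof}

\begin{corollary}
\label{cor:double}
For every real $y$, we have $\Phi(y+\ell)\le2\Phi(y)$.
\end{corollary}

\begin{proof}
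Apply Lemma~\ref{lem:short} to $K=L\cap(y-\ell,y]$. Then $q\,\leb(H)/A+1\le3+T/2\le2T$. Since
$A\ge512\gamma T$, we get $\Phi(y)-\Phi(y-\ell)\le\Phi(y+\ell)/4$. So the claim at $y$ implies the
claim at $y-\ell$. It holds trivially for $y\ge\max L$.
\end{proof}

\subsection{\textbf{Levels that are far apart}}

Within $T$ rounds, the noise spreads the level over about $B^d$ values. The corrections are too
small to steer it into a much smaller set.

\begin{lemma}
\label{lem:sparse}
Suppose that $K\subseteq L\cap(-\infty,y]$ has at most $m$ elements in every closed interval of
length $A$. Then $\Prb[Y_0\in K]\le\Phi(y)/4$.
\end{lemma}

\begin{proof}
We use that the binomial distribution with $s$ fair trials is unimodal, with maximum at most
$1/\sqrt{s+1}$. Let $\Theta$ be an independent uniform variable on $[-\kappa/2,\kappa/2]$, and
define
\[
\chi(z)=\Prb\big[z+\Theta\in K+[-\kappa/2,\kappa/2]\big].
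\]
Then $\chi=1$ on $K$, and $\chi=0$ at distance more than $\kappa$ from $K$. For $0\le t\le T$, let
$Z_t=Y_t+\xi_t+\dots+\xi_{T-1}$. Since $Z_T=Y_T$, we have $\Prb[Y_0\in K]\le\E[\chi(Z_T)]$.

\emph{Step 1: removing the corrections.} Fix $t<T$ and put $s=T-1-t$. Condition on the history up to
the end of round $t$, and on all phases. The later noises keep their distribution. Let
$F(z)=\E[\chi(z+\xi_{t+1}+\dots+\xi_{T-1})]$ under this conditioning. The conditional expectation of
$\chi(Z_{t+1})-\chi(Z_t)$ is $F(Y_{t+1})-F(\tilde Y_t)$.

The sum of $\Theta$ and of the $s$ later weights $\pm\kappa/2$ drawn in the states $a_0^\sigma$ has
a unimodal density bounded by $1/(\kappa\sqrt{s+1})$. Translating a unimodal density by $\eta>0$
changes the probability of any set by at most $\eta$ times its maximum. Averaging over the other
coins, we see that $F$ is Lipschitz with constant $1/(\kappa\sqrt{s+1})$. Also, $F$ vanishes above
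$y+\kappa+2AT$. By Lemma~\ref{lem:corr}, stationarity and Cor.~\ref{cor:double},
\[
\E[\chi(Z_T)]-\E[\chi(Z_0)]\le\sum_{s=0}^{T-1}\frac{2\gamma\,\Phi(y+\ell)}{\kappa\sqrt{s+1}}
\le\frac{8\gamma\sqrt T}{\kappa}\,\Phi(y)=\frac{\Phi(y)}8 .
\]

\emph{Step 2: the noise alone.} Condition on $Y_0$ and on all phases. Then $Z_0=z+\Sigma$ for a
constant $z$, where $\Sigma=\kappa\sum_{i<d}B^i(b_i-T/2)$ and the $b_i$ are independent binomial
variables with $T$ trials. The variance of $\Sigma$ is at most $\kappa^2d^2B^{2d}/3=A^2/192$. Hence
$\Prb[|\Sigma|>3A/8]\le1/27$.

Under a unimodal distribution on the integers, the masses of two residue classes modulo $B$ differ
by at most the maximum of the distribution. So $b_i$ lies in a given class with probability at most
$1/B+1/(dB)$. The values of $\Sigma$ and $b_0,\dots,b_{i-1}$ determine $b_i$ modulo $B$. Each value
of $\Sigma$ thus has probability at most $(1+1/d)^dB^{-d}\le3B^{-d}$.

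If $|\Sigma|\le3A/8$ and $\chi(z+\Sigma)>0$, then $z+\Sigma$ is within distance $\kappa$ of a point
of $K\cap[z-A/2,z+A/2]$. This leaves at most $3m$ values for $\Sigma$. The conditional expectation
of $\chi(Z_0)$ is therefore at most $1/27+9mB^{-d}<1/16$. It is zero unless $Y_0\le y+\ell$. Hence
$\E[\chi(Z_0)]\le\Phi(y+\ell)/16\le\Phi(y)/8$, and adding the bound of Step~1 proves the claim.
\end{proof}

\subsection{\textbf{Counting the levels}}
\label{sec:count}

\begin{proof}[of Theorem~\ref{thm:product}]
Let $K\subseteq L\cap(-\infty,y]$ with $|K|\le\lceil M_0\rceil$. We claim that
$\Prb[Y_0\in K]\le\Phi(y)/2$. Cut the real line into half-open cells of length $A$. Call a cell
\emph{dense} if it contains more than $m/2$ points of $K$. A closed interval of length $A$ meets two
cells. So, by Lemma~\ref{lem:sparse}, the points of $K$ outside dense cells have total probability
at most $\Phi(y)/4$.

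The number of dense cells is at most $(M_0+1)/\max(1,m/2)\le2M_0/m+1$. Each contributes at most $2A$
to the measure of the set $H$ in Lemma~\ref{lem:short}. By that lemma and Cor.~\ref{cor:double}, the
points of $K$ in dense cells have total probability at most
\[
\frac{16\gamma}{A}\Big(\frac{4qM_0}{m}+2q+1\Big)\Phi(y)
\le\Big(\frac18+\frac{24\gamma}{A}\Big)\Phi(y)\le\frac{\Phi(y)}4 .
\]
This proves the claim.

Now cut $L$, from the top down, into $j$ blocks of $\lceil M_0\rceil$ consecutive levels, the last
one possibly smaller. By the claim, passing below a block divides $\Phi$ by at most $2$. Hence
$\eps\ge(1+\eps)2^{-j}$, so $j>\log(1/\eps)\ge1$. It follows that
$2M\ge|L|>(j-1)M_0\ge\frac12M_0\log(1/\eps)$. This is the stated bound. The largest weight is
$W=A+\gamma=\Theta(d^3B^{d+1})$.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}, item 2]
It suffices to obtain each of the two terms separately. Thm.~\ref{thm:reach} with $k=n-3$ gives the
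first. For the second, fix $d$ with $1/(d+1)<\delta$, and let $k=\lfloor n/2\rfloor-2d-1$. Take the
largest $B\ge2$ for which the weights in Thm.~\ref{thm:product} are bounded by $W$. If there is no
such $B$, then $W$ is bounded in terms of $\delta$, and the first term dominates up to a constant.
Otherwise $B^{2d+1}=\Omega(W^{2-1/(d+1)})$, with a constant that depends on $d$. We conclude using
$\log(W/\eps)\le(1+\log W)\log(1/\eps)$.
\end{proof}

\section{Quadratic Memory in a Three-State Game}
\label{sec:three}

In Thm.~\ref{thm:product}, the exponent of $W$ approaches $2$ only as the graph grows. For small
$\eps$, it equals $2$ already in the game of Fig.~\ref{fig:GX}.

\begin{theorem}
\label{thm:three}
For all sufficiently large integers $X$ and all $0<\eps\le X^{-2}$, we have
$\mem(G(X),\eps)=\Theta(X^2\log(1/\eps))$, with absolute constants.
\end{theorem}

Thm.~\ref{thm:inside} and Lemma~\ref{lem:return} give the upper bound, and show that $\nu_\top=5/4$.
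For the lower bound, redefine $A=X+5/2$ and $\gamma=5/2$, so that a gamble has weight
$\pm A+\gamma$. The part $\pm A$ is a fair random walk, which the strategy cannot bias. To profit
from the drift $\gamma$, the level must pass through the residues modulo $A$ in small steps. The
walk spreads out in the meantime, so this requires many levels. We first make this precise locally,
and then sum over the range of the levels.

\subsection{\textbf{Local drift requires many levels}}

Fix a safe strategy of size $M$ and a BSCC with mean-payoff greater than $5/4-\eps$. A \emph{move}
is a rest or a gamble, from $s_1$ back to $s_1$. If rests form a fraction $x$ of the moves, the
mean-payoff is $5/4-x/4$. Hence $x<4\eps$, and in the long run there are at most $8\eps$ rests per
gamble.

Let $L$ be the set of levels over $s_1$, computed with the weights shown in Fig.~\ref{fig:GX}. Then
$|L|\le M$. A move raises the level by at most $2A$, and any node over $s_1$ can be reached from any
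other in fewer than $M$ moves. So $\max L-\min L\le2AM$.

\para{Stages.} Put $\Lambda=\lfloor10^{-5}A\rfloor$ and $\ell=\Lambda A$. We assume that $X$ is
large enough to have $\Lambda\ge360$. Start in a node over $s_1$ with level $y$. After $t$ moves,
let $Y_t$ be the level, and let $K_t$ be the number of gambles won minus the number lost. Put
$J_t=Y_t-y-AK_t$. Then $K_t$ is a martingale, $J_0=0$, and $J_{t+1}\le J_t+\gamma$.

A \emph{stage} lasts until the first time $\tau$ at which $|K_\tau|=\Lambda$ or $J_\tau\ge\ell$.
Since the BSCC is finite and contains gambles, $\tau$ has finite expectation. The expected number of
gambles in a stage is $\E[K_\tau^2]\le\Lambda^2$. Let $R$ be the number of rests in the stage, and
let
\[
Z=\max_{t\le\tau}J_t\ge0,\qquad N(y)=|L\cap[y-2\ell,y+2\ell]|.
\]

\begin{lemma}
\label{lem:drift}
From every node over $s_1$ with level $y$, we have $\E[Z]\le5A+N(y)/1000+5\E[R]$.
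\end{lemma}

\begin{proof}
For $j\ge0$, let $\tau_j$ be the first time at which $J_t\ge j\gamma$. Say that \emph{row} $j$ is
\emph{entered} if $\tau_j<\tau$. In that case $J_{\tau_j}\in[j\gamma,(j+1)\gamma)$, and so
$\tau_{j+1}>\tau_j$. The entered rows are $0,\dots,F-1$ for a bounded random number $F$, and
$Z\le(F+1)\gamma$. An entered row $j$ is \emph{active} if the move made at time $\tau_j$ is a
gamble. At most $R$ entered rows are not active.

Write $N=N(y)$, and divide the rows into consecutive groups of $h=\lceil A+40\Lambda N/A\rceil$.
Condition on a history that has just entered the first row of some group. For $j$ in this group, let
$P_j(i)$ be the probability that row $j$ is active and $K_{\tau_j}=i$. We bound the support of $P$
and the sum of its squares.

If $P_j(i)>0$, then some level $z\in[y-2\ell,y+2\ell]$ satisfies $z-y-Ai\in[j\gamma,(j+1)\gamma)$.
For a given $z$, at most $h\gamma/A+1\le5h/A$ values of $i$ are possible within the group, and each
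of them determines $j$. So at most $5Nh/A$ pairs $(j,i)$ have $P_j(i)>0$.

Next, run two independent continuations of the history, and mark the second with primes. Let
\[
e_j=\E\big[\,|K_{\tau_j\wedge\tau}-K'_{\tau'_j\wedge\tau'}|\,\big]\in[0,2\Lambda].
\]
Stop both copies at these times, and let each copy that has entered row $j$ make one more move.
Given both histories and both choices between resting and gambling, the increments have mean zero.
So the expected distance does not decrease. If both copies are active at the same value $i$, it
rises from $0$ to $1$. Continuing to the times $\tau_{j+1}\wedge\tau$ and $\tau'_{j+1}\wedge\tau'$
cannot decrease it either, by optional stopping and Jensen's inequality. Hence
$e_{j+1}\ge e_j+\sum_iP_j(i)^2$, and therefore $\sum_{j,i}P_j(i)^2\le2\Lambda$.

By the Cauchy--Schwarz inequality, the expected number of active rows in the group is at most
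$\sqrt{10\Lambda Nh/A}\le h/2$. At most $F/h+1$ groups are begun. Thus
$\E[F]\le\E[R]+\frac h2(\E[F]/h+1)$, that is, $\E[F]\le h+2\E[R]$. Finally,
\[
\E[Z]\le\tfrac52\big(A+40\Lambda N/A+2+2\E[R]\big)\le5A+N/1000+5\E[R],
\]
as claimed.
\end{proof}

\subsection{\textbf{From local drift to the lower bound}}

We build a convex function whose curvature at each height compensates for the drift that
Lemma~\ref{lem:drift} allows there.

\begin{proof}[of Theorem~\ref{thm:three}]
Let $I=[\min L-\ell,\max L+\ell]$ and $b=\leb(I)$, so that $2\ell\le b\le2AM+2\ell$. Define
$\omega=0$ outside $I$, and
\[
\omega(z)=\frac{18}{\ell^2}\Big(5A+\frac{|L\cap[z-3\ell,z+3\ell]|}{1000}\Big)+\frac1b
\qquad\text{for } z\in I.
\]
Levels are integers, so the cardinality above is at most $7\ell$. Hence
$\ell\omega\le90/\Lambda+0.126+1/2\le1$. Since $\ell=\Theta(A^2)$, we also have
\begin{equation}
\label{eq:int}
\int\omega\ \le\ \frac{90Ab}{\ell^2}+\frac{M}{\ell}+1\ =\ O(1+M/A^2).
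\end{equation}
Let $\psi(z)=\exp\int_z^\infty\omega$, and let $f$ be an antiderivative of $-\psi$. Then $f$ is
decreasing and convex, with $f''=\omega\psi$ almost everywhere.

Consider a stage that starts at level $y$. On $[y-\ell,y+\ell]$ we have
$\psi(y)/e\le\psi\le e\psi(y)$ and $\omega\ge\omega_y$, where
$\omega_y=18(5A+N(y)/1000)/\ell^2+1/b$. Since $Y_\tau\le y+AK_\tau+Z$ and $|AK_\tau|\le\ell$,
\[
f(Y_\tau)\ \ge\ f(y+AK_\tau)-e\psi(y)Z
\ \ge\ f(y)+\psi(y)\Big(-AK_\tau+\frac{\omega_y}{2e}A^2K_\tau^2-eZ\Big).
\]
We have $\E[K_\tau]=0$. Also $|K_\tau|=\Lambda$ unless $Z\ge\ell$, so
$A^2\E[K_\tau^2]\ge\ell^2-\ell\,\E[Z]$. Using $\ell\omega_y\le1$ and then Lemma~\ref{lem:drift}, we
obtain
\[
\E[f(Y_\tau)]-f(y)\ \ge\ \psi(y)\Big(\frac{\omega_y\ell^2}{6}-3\E[Z]\Big)
\ \ge\ \psi(y)\Big(\frac{\ell^2}{6b}-15\E[R]\Big).
\]

The nodes at which successive stages begin form a finite Markov chain. Average the last inequality
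over the stationary distribution of one of its recurrent classes. The left-hand side averages to
zero. By the ergodic theorem, the average of $\E[R]$ is at most $8\eps$ times the mean number of
gambles per stage, hence at most $8\eps\Lambda^2$. Since $1\le\psi\le\exp\int\omega$, we get
\[
A^2\le720\,\eps\,b\,\exp\textstyle\int\omega .
\]
Now $b\le2A^3(1+M/A^2)$, so~\eqref{eq:int} gives $1/(A\eps)\le\exp(O(1+M/A^2))$. For
$\eps\le X^{-2}$, the left-hand side is at least $\eps^{-1/2}/2$. For large $X$, this forces
$M=\Omega(X^2\log(1/\eps))$.
\end{proof}

\section{Conclusion}

For finite-memory BWC mean-payoff strategies, the worst-case memory is exponential in the number of
states, essentially quadratic in the weights, and logarithmic in the inverse precision. There are
two separate sources of exponential growth. A strategy must count its attempts to reach a good
end-component, and inside that component it must keep a fine record of a balance that fluctuates
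widely. Pseudo-polynomial memory does suffice in a game with full support that is a single winning
end-component with polynomial return time.

Two gaps remain. The bounds of Thm.~\ref{thm:main} differ by a factor $n^{O(1)}W^\delta$. Also, when
both the graph and $\eps$ are fixed, our lower bounds give exponents $2-1/(d+1)$ for $W$, and we do
not know whether the exponent $2$ can be reached in that regime.

\end{document}
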